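# Learning Causal Features from Continuous Domains without Invariance: Sharp Sample Complexity for Independently Diffusing Binary Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning looks for features whose relation to the label is the same in every domain. When the domain index is time, that relation may drift too. We determine how much data is then needed to find the causal features. Our model is a causal network on $p$ observed binary variables, with bounded in-degree and bounded total influence. Its mechanisms follow independent, uniformly nondegenerate diffusions with unknown bounded coefficients, and they stay away from 0 and 1. The learner sees one realization of the drift on a window of length $T\le1$, through $n$ samples divided equally among $D$ equally spaced domains. For small $\delta$, we prove that the graph can be recovered with probability $1-\delta$, uniformly over this class, if and only if
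$$n\gtrsim T^{-3}\log^4(p/\delta)\qquad\text{and}\qquad D\gtrsim T^{-1}\log^2(p/\delta),$$
up to constants. One sample per domain is enough, and the algorithm runs in polynomial time. We assume no faithfulness margin and no minimum edge strength.

## 1 Introduction

A predictor built on the direct causes of the label remains valid under interventions on the other variables. Invariance learning finds such features by comparing domains (Peters et al., 2016; Arjovsky et al., 2019). Lin et al. (2024) observed that many tasks have a continuous domain index and very few samples per domain. They argued that Risk Extrapolation (REx; Krueger et al., 2021) can fail once there are about $\sqrt n$ domains. Their remedy, Continuous Invariance Learning (CIL), regresses the index on the features and the label.

Their work raises a basic question. How many domains, and how many samples, does it take to find the causal features from a continuous index? We answer it in a regime where invariance gives no help, because every mechanism drifts, including that of the label.

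**Why the question is hard.** It is an established principle that causal mechanisms change independently (Zhang et al., 2017; Huang et al., 2020; Guo et al., 2023). A bounded window, however, contains only one realization of each mechanism's path. That path is seen through binary samples, and it can remain near a state at which two causal directions look alike. Identification alone therefore gives no error bound.

**Our method.** We compare the short-term changes of a candidate mechanism $P_t(X_k\mid X_S)$ with those of the other variables given $(X_k,X_S)$. For the true parents, their quadratic covariation is zero. When a parent is missing, it can stay small only if the volatility of one mechanism predicts the path of an independent one. We bound how closely, and for how long, that can happen.

Under Assumptions 1 and 2 below, our contributions are as follows. Let $K=\min\{(nT^3)^{1/4},(DT)^{1/2}\}$, and let $d$ bound the in-degree.

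- Every learner has worst-case error at least $\min\{1/2,\,cp\,e^{-CK}\}$. Brownian mechanisms with constant coefficients already force this.
- An algorithm with running time $O(np^{2d+1})$ has error at most $Cp^{d+1}e^{-cK}$ on every model in the class.
- For $T=1$, the best error exponent has order $n^{1/4}$. It is attained exactly when $D\gtrsim\sqrt n$, which is the regime that Lin et al. identify as difficult for REx.

## 2 Difficulty of Learning When Every Mechanism Drifts

### 2.1 Preliminaries

**Notations.** Let $X=(X_1,\dots,X_p)\in\{0,1\}^p$ with $p\ge2$. The label is $y=X_p$, and the other coordinates form the input $\boldsymbol x$. The causal graph $G$ is acyclic, and each parent set $\mathrm{pa}(k)$ has size at most $d$. The causal features are $X_{\mathrm{pa}(p)}$. A *non-descendant* of $k$ is a node other than $k$ that cannot be reached from $k$.

In domain $t\in[0,T]$, the law $P_t$ factorizes over $G$ with mechanisms
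$$\theta^k_t(u)=P_t(X_k=1\mid X_{\mathrm{pa}(k)}=u).$$
A *table* is the marginal law of some of the variables, and a *cell* is one of its entries. Square brackets denote quadratic variation or covariation. Fix $d\ge1$, $0<\kappa\le1/5$ and $L\ge6d+3$. Positive constants $c,C$ depend only on $(d,\kappa,L)$.

**Assumption 1 (independent drift).** *There are independent filtrations $\mathcal F^1,\dots,\mathcal F^p$. Each vector $\theta^k$ is $\mathcal F^k$-adapted, has coordinates in $[\kappa,1-\kappa]$, and satisfies*
$$d\theta^k_t=\mu^k_t\,dt+\sigma^k_t\,dB^k_t+dR^k_t,\qquad |\mu^k_t|_\infty\le L,\qquad \kappa I\preceq\sigma^k_t\sigma_t^{k\top}\preceq LI.$$
*Here $B^k$ is an $\mathcal F^k$-Brownian motion, and $\mu^k,\sigma^k$ are $\mathcal F^k$-progressive. The term $R^k$ is reflection. Each of its coordinates is $R^--R^+$, where $R^-$ and $R^+$ are continuous and nondecreasing, and grow only when that coordinate of $\theta^k$ equals $\kappa$ and $1-\kappa$, respectively.*

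**Assumption 2 (bounded influence).** *Every cell $q$ of a table on at most $2d+1$ variables, viewed as a polynomial in the mechanisms, satisfies*
$$\sum_{k,u}\ \sup_\theta\big|\partial q/\partial\theta^k(u)\big|\le L.$$
*The supremum is over mechanisms with coordinates in $[\kappa,1-\kappa]$.*

**Data.** The training domains are $T/D,2T/D,\dots,T$. Each domain $t$ supplies $n/D\ge1$ samples from $P_t$. All samples are independent given the mechanisms. The continuous setting is $D=n$. Put
$$\Delta_0=\max\{T/D,\sqrt{T/n}\},\qquad K=T/\sqrt{\Delta_0}=\min\{(nT^3)^{1/4},(DT)^{1/2}\}.$$
The minimax error is $\mathcal E^*=\inf_{\hat G}\sup\mathbb P(\hat G\ne G)$. The supremum runs over all models satisfying Assumptions 1 and 2. The probability covers both the drift and the samples.

**Remark on the assumptions.** The initial state is arbitrary, and every edge may have zero effect there. The coefficients may depend on time and on the mechanism's own history, with no smoothness.

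Assumption 2 stops small tables from moving faster as $p$ grows. Its left side is at most $2^dp$, so for fixed $p$ it holds once $L$ is large enough. It holds with $L$ independent of $p$ if the graph has bounded depth, or if $d(1-2\kappa)<1$. The latter case includes all graphs of in-degree one (Appendix C).

### 2.2 The Limits of Invariance and of All Other Methods

The target of invariance learning, $y\perp t\mid\Phi(\boldsymbol x)$, does not exist in this model.

**Proposition 1.** *Under Assumption 1, let $i$ be a node and $\mathcal B$ a nonempty event determined by the other variables. Then $\Pi_t=P_t(X_i=1\mid\mathcal B)$ satisfies*
$$d[\Pi]_t/dt\ge c\,\Pi_t^2(1-\Pi_t)^2.$$
*In particular, almost surely no representation $\Phi$ makes $P_t(y\mid\Phi(\boldsymbol x))$ constant on a time interval.*

The next result applies to every learner.

**Theorem 2 (lower bound).** *For all $p\ge2$, $T\in(0,1]$, $n$ and $D$,*
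$$\mathcal E^*\ge\min\{1/2,\;c\,p\,e^{-CK}\}.$$
*For $p=2$, the bound holds for the choice between two fixed, known models, one with $X_1\to y$ and one with $y\to X_1$.*

**Proof sketch.** The full proof is in Appendix D. Take $T=1$ and $D=n$. There are Brownian models in the two directions whose tables have the same instantaneous covariance at the initial state. At distance $\varepsilon$ from that state, the covariances differ by $O(\varepsilon)$. Holding the path at that distance costs about $\varepsilon^{-2}$ in relative entropy. The samples then carry about $\varepsilon^2\sqrt n$ information on the direction. The sum is smallest, of order $n^{1/4}$, at $\varepsilon=n^{-1/8}$.

**Implications for continuous domains.** With a fixed number of domains, the error stays bounded away from zero however many samples they contain. With $D\ll\sqrt{nT}$ domains, the exponent $(nT^3)^{1/4}$ is out of reach.

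## 3 Our Method

**Formulation.** Consider a node $k$, a candidate parent set $S$ and a nonempty witness set $W$. The sets $\{k\},S,W$ are disjoint, and $|S|,|W|\le d$. Let
$$q_t(s,w,z)=P_t(X_S=s,\,X_W=w,\,X_k=z).$$
An omitted argument is summed over, as in $q(s,z)$ and $q(s)$. For each $(s,w,z)$, define two linear forms in a vector $x$ indexed like $q$:
$$\alpha(q;x)=q(s,0)x(s,1)-q(s,1)x(s,0),$$
$$\beta(q;x)=q(s,z)x(s,w,z)-q(s,w,z)x(s,z).$$
These are the differentials of $P(X_k=1\mid s)$ and $P(w\mid s,z)$, with denominators cleared. The covariation rate of $\alpha(q_t;dq_t)$ and $\beta(q_t;dq_t)$ is therefore
$$\Gamma_t(s,w,z)=q_t(s)^2q_t(s,z)^2\,\frac{d}{dt}\big[P(X_k=1\mid s),\,P(w\mid s,z)\big]_t.\tag{1}$$

We estimate $\Gamma$ using two time scales.

- **Bins.** Let $\Delta$ be the smallest multiple of $T/D$ that is at least $\sqrt{T/n}$. Then $\Delta_0\le\Delta\le2\Delta_0$. Bin $j$ is $(j\Delta,(j+1)\Delta]$. It holds $N=n\Delta/T\ge1/\Delta$ samples, whose empirical table is $\hat q_j$.
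- **Segments.** For a constant $a$, group $J=\lceil a/\sqrt\Delta\rceil$ consecutive bins into a segment of length $h=J\Delta$. There are $Q=\lfloor T/h\rfloor$ complete segments.

For a segment $I$, sum over its pairs of adjacent bins to obtain
$$U_I(s,w,z)=\sum_j\alpha(\hat q_j;\hat q_{j+1}-\hat q_j)\,\beta(\hat q_j;\hat q_{j+1}-\hat q_j).$$
With $|U_I|$ denoting the largest absolute entry, the penalty is
$$\mathrm{Pen}(k,S,W)=\frac1Q\sum_I\min\{1,\;|U_I|/h^{3/2}\}.\tag{2}$$
Short segments keep a covariation of changing sign from cancelling. Truncation limits the effect of any one segment.

**Algorithm.** A pair $(k,S)$ *passes* if $\mathrm{Pen}(k,S,W)\le\tau$ for every witness set $W$. Start with $\mathcal A=\emptyset$ and repeat $p$ times:

1. Among the passing pairs with $k\notin\mathcal A$ and $S\subseteq\mathcal A$, choose one with the smallest $|S|$.
2. Declare $S$ to be the parent set of $k$, and add $k$ to $\mathcal A$.

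If $Q=0$, or if no pair is available, return the empty graph. The running time is $O(np^{2d+1})$.

### 3.1 Theoretical Analysis

We first describe what the penalty measures.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $S=\mathrm{pa}(k)$, then $\Gamma\equiv0$ for every $W$.*

*(ii) Let $S$ consist of non-descendants of $k$, and let $W=\mathrm{pa}(k)\setminus S$ be nonempty. Fix $s$ and put*
$$m_t(w)=P_t(w\mid s),\qquad f_t(w)=P_t(X_k=1\mid s,w),\qquad v_t(w)=f_t(w)(1-f_t(w)).$$
*Let $\Sigma_t$ be the matrix $d[f]_t/dt$. Then*
$$\Sigma_tm_t-\lambda_tv_t=H(q_t)\Gamma_t,\tag{3}$$
*where $\lambda_t\in[0,C]$ and $H$ is a matrix function with bound and Lipschitz constant $C$. Moreover $\kappa I\preceq\Sigma_t\preceq LI$. The pair $(\Sigma,v)$ is $\mathcal F^k$-adapted, while $m$ depends only on the other mechanisms.*

If $\Gamma$ vanishes in case (ii), then $m_t$ is the normalization of $\Sigma_t^{-1}v_t$. The mechanism of $k$ would then determine a path that is independent of it. Our main theorem makes this obstruction quantitative.

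**Theorem 4 (upper bound).** *There are constants $a,\tau>0$, depending only on $(d,\kappa,L)$, such that for all $p\ge2$, $T\in(0,1]$, $n$ and $D$, and every model satisfying Assumptions 1 and 2, the algorithm satisfies*
$$\mathbb P(\hat G\ne G)\le C\,p^{d+1}e^{-cK}.$$

The proofs are in Appendices E and F. Since the bound is uniform, it also holds for mixtures of models. For example, a hidden seasonal process may modulate all the coefficients, provided Assumption 1 holds conditionally on it.

**Corollary 5 (sample complexity).** *There is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. If*
$$n\ge CT^{-3}\log^4(p/\delta)\quad\text{and}\quad D\ge CT^{-1}\log^2(p/\delta),$$
*then $\mathcal E^*\le\delta$. Conversely, $\mathcal E^*\le\delta$ implies both inequalities with $c$ in place of $C$.*

The recovered features give a predictor for later domains. Let $\hat S$ be the estimated parent set of $y$. Let $\hat y(\boldsymbol x)$ be the mean label among the samples in $(T-\Delta,T]$ that agree with $\boldsymbol x$ on $\hat S$, or $1/2$ if there are none.

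**Corollary 6 (prediction).** *In the setting of Theorem 4, let $K\ge2$ and $t\in[T,T+1]$. Suppose the label's mechanism obeys Assumption 1 up to time $t$. Then*
$$\mathbb E\max_{\boldsymbol x}\big|\hat y(\boldsymbol x)-\theta^p_t(\boldsymbol x_{\mathrm{pa}(p)})\big|^2\le C\big(\Delta_0+t-T+p^{d+1}e^{-cK}\big).$$

This bound is uniform in the input, so it survives arbitrary interventions on the features after time $T$.

## 4 Conclusion and Discussion

In binary networks satisfying Assumptions 1 and 2, a continuous index reveals the causal features although no representation is invariant. The independent drift supplies the separation between graphs that is usually assumed through faithfulness. That separation is occasionally small, which leads to the fourth power of $\log(p/\delta)$ in the sample complexity. The corresponding rates for smoother random drift and for features learned from raw inputs remain open.

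## Appendix A. Limitations

The variables are binary and fully observed, so we select features and do not learn them from raw inputs. Every mechanism must drift. An exactly constant mechanism can have arbitrarily weak edges, and our theorem does not cover it. The dependence on $n,D,T,p,\delta$ in Corollary 5 is sharp, but we do not optimize the dependence on $d,\kappa,L$. The algorithm needs bounds on these three parameters. The factor $p$ in Theorem 2 concerns recovery of the whole graph. We report no experiments.

## Appendix B. Related Work

**Invariance along a continuous index.** Pfister et al. (2019) and Lin et al. (2024) use ordered or continuous domains. Both assume that the label's mechanism is fixed.

**Independent changes.** The idea that independent changes reveal causal direction is not ours. Zhang et al. (2017) and Huang et al. (2020) use it nonparametrically, relying on the changes being dependent in the wrong direction. Huang et al. (2019) prove identifiability without faithfulness for linear models with autoregressive coefficients, given a long series. Du and Xiang (2020) study slowly varying processes. Guo et al. (2023) prove identifiability from independently drawn environments using conditional independence. In that setting, independence of the mechanisms is not enough by itself, since a Dirichlet table has independent factors in both directions (Geiger and Heckerman, 1997). Our hard instance is a local analogue of this example.

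Rathod et al. (2026) study the sample size for covariance-based identification under temporal heterogeneity. Wang et al. (2026) use quadratic variation when the latent variables themselves diffuse. We know of no earlier matching minimax bounds for one realization of diffusing mechanisms on a bounded window.

**Uniform consistency.** For i.i.d. data, faithfulness does not give uniformly consistent causal inference (Robins et al., 2003). Strong faithfulness restores it (Zhang and Spirtes, 2003), but excludes a large set of distributions (Uhler et al., 2013).

**Noisy diffusions.** Averaging about $\sqrt n$ observations before taking differences is the pre-averaging method of Jacod et al. (2009). The effective sample size $\sqrt n$ appears in Gloter and Jacod (2001). Lemma 8 adapts this method to tables and reflection.

## Appendix C. Proof of Proposition 1

Move $\theta^i$ in the direction $\bar v(u)=\theta^i(u)(1-\theta^i(u))$. The derivative of $\log P(X)$ is $X_i-\vartheta$, where $\vartheta=\theta^i(X_{\mathrm{pa}(i)})\in[\kappa,1-\kappa]$. Hence
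$$\begin{aligned}\bar v\cdot\nabla_{\theta^i}\Pi&=\mathrm{Cov}(X_i,\,X_i-\vartheta\mid\mathcal B)\\&=\Pi(1-\Pi)\big(1-E[\vartheta\mid X_i=1,\mathcal B]+E[\vartheta\mid X_i=0,\mathcal B]\big)\ge2\kappa\,\Pi(1-\Pi).\end{aligned}$$
Different mechanisms have zero covariation, so $d[\Pi]_t/dt\ge\kappa|\nabla_{\theta^i}\Pi|^2$. The claim follows because $|\bar v|\le C$. ∎

**The bounds stated after Assumption 2.** Generate $X_i=1\{\xi_i\le\theta^i(X_{\mathrm{pa}(i)})\}$ from independent uniform variables $\xi_i$. Then $|\partial q/\partial\theta^k(u)|$ is at most the probability that switching $X_k$ changes a variable of the cell. This gives the bound $2^dp$. A change can pass to node $i$ only if $\xi_i\in(\kappa,1-\kappa]$. So the sum in Assumption 2 is also at most
$$2^d(2d+1)\max_i\sum_{\text{directed paths ending at }i}(1-2\kappa)^{\text{length}}.$$
At most $d^l$ paths of length $l$ end at a given node, which gives the other two cases.

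## Appendix D. Proof of Theorem 2

**Step 1: two models.** Let $p=2$. For $\zeta\in\mathbb R^3$ near zero, let $F(\zeta)$ be the table with
$$\big(P(X_1=1),\;P(y=1\mid X_1=0),\;P(y=1\mid X_1=1)\big)=\Big(\tfrac12+\tfrac12\zeta_1,\;\tfrac14+\sqrt{\tfrac38}\,\zeta_2,\;\tfrac34+\sqrt{\tfrac38}\,\zeta_3\Big).$$
In the first model, $\zeta$ is a standard Brownian motion started at zero and reflected as in Assumption 1. The second model exchanges $X_1$ and $y$. Call its table map $\tilde F$.

We have $F(0)=\tilde F(0)$, and both parametrizations have Fisher information $I$ at zero. Thus $\tilde F^{-1}\circ F$ has an orthogonal derivative at zero. Brownian motion is invariant under orthogonal maps, so after changing the coordinates of $\tilde F$ we may take this derivative to be $I$.

Using a smooth cutoff, we can find a diffeomorphism $\psi=\mathrm{id}+\chi$ of $\mathbb R^3$ that equals $\tilde F^{-1}\circ F$ near zero. Here $\chi$ is smooth and compactly supported, with
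$$\chi(0)=0,\qquad \nabla\chi(0)=0,\qquad \|\nabla\chi\|\le1/2.$$

Let $F_2$ be $\tilde F$ composed with projection onto a small ball, and let $F_1=F_2\circ\psi$. Both maps are Lipschitz and have cells bounded below. Let $\mathbb P_i$ be the joint law of an unreflected Brownian path and of data drawn through $F_i$. For a small constant $\rho$, the law $\mathbb P_i$ agrees with model $i$ on the event that the path stays in the ball of radius $\rho$.

**Step 2: a law close to both.** In this appendix only, put $\Delta=\Delta_0/\ell$, where $\ell$ is a large integer constant. Use $g=\lceil T/\Delta\rceil$ steps, extending the paths to time $g\Delta\le2$. Under a law $\mathbb Q$, let
$$Z_0=0,\qquad Z_{j+1}=(1-\sqrt\Delta)Z_j+\sqrt\Delta\,\xi_j,$$
with independent standard Gaussian vectors $\xi_j$. Each coordinate of $Z_j$ is centered Gaussian with variance at most $\sqrt\Delta$.

Let $\zeta$ be the linear interpolation of the points $(j\Delta,Z_j)$, plus an independent Brownian bridge on each step. Let $\zeta'$ be the linear interpolation of the points $(j\Delta,\psi(Z_j))$, plus the same bridges. Each path determines the other. Draw the data through $F_1(\zeta_t)=F_2(\psi(\zeta_t))$.

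Let $o_j$ be the oscillation of $\zeta$ on step $j$. Then $\|o_j\|_8\le C\sqrt\Delta$ and $\|Z_j\|_8\le C\Delta^{1/4}$. Also $\sup|\zeta'|\le\frac32\sup|\zeta|$. By Markov's inequality, the probability that either path leaves the ball is at most $Cg\Delta^2\le C/\ell$. Fix $\ell$ so that this is at most $1/4$.

**Step 3: relative entropies.** Given its grid values, each path consists of Brownian bridges. Its relative entropy from Wiener measure is therefore that of its grid values. For $\zeta$ this equals $\frac12\sum_j\mathbb E|Z_j|^2\le Cg\sqrt\Delta$.

For $\zeta'$, the change of variables formula shows that step $j$ contributes
$$\mathbb E\Big[\frac{|\psi(Z_{j+1})-\psi(Z_j)|^2}{2\Delta}-\frac32-\log\det\nabla\psi(Z_{j+1})\Big].$$
Expand around $Z_j$, using $Z_{j+1}-Z_j=\sqrt\Delta(\xi_j-Z_j)$ and $\mathbb E|Z_j|^2\le3\sqrt\Delta$. With $V=\nabla\chi(Z_j)$, the contribution is
$$\mathbb E\big[\tfrac12\|I+V\|_F^2-\tfrac32-\log\det(I+V)\big]+O(\sqrt\Delta).$$
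The terms linear in $V$ cancel, so the bracket is $O(\|V\|^2)=O(|Z_j|^2)$. The total is again at most $Cg\sqrt\Delta\le C(K+1)$.

Given $\zeta$, the data have the same law under $\mathbb Q$ and $\mathbb P_1$. To compare with $\mathbb P_2$, note that $\psi(\zeta_t)-\zeta'_t$ equals $\chi(\zeta_t)$ minus the interpolation of the values $\chi(Z_j)$. It vanishes on the grid. On step $j$ its size is at most $C(|Z_j|+o_j)o_j$, so its second moment is at most $C\Delta^{3/2}$.

If $\Delta_0=T/D$, all samples lie on the grid and contribute no relative entropy. Otherwise they contribute at most $Cn\Delta^{3/2}\le CK$. By the chain rule,
$$\mathrm{KL}(\mathbb Q_{\zeta,\mathrm{data}}\,\|\,\mathbb P_1)+\mathrm{KL}(\mathbb Q_{\zeta',\mathrm{data}}\,\|\,\mathbb P_2)\le C(K+1).$$

**Step 4: testing.** For any learner there is an $i$ such that, with $\mathbb Q$-probability at least $1/2$, its output is wrong for model $i$. Intersect this event with the event that the corresponding path stays in the ball. The resulting event $\mathcal B$ has $\mathbb Q(\mathcal B)\ge1/4$. Data processing gives
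$$\mathbb Q(\mathcal B)\log\frac1{\mathbb P_i(\mathcal B)}\le C(K+1)+\log2.$$
So the Bayes error $\epsilon$ between the two models, under equal prior weights, is at least $ce^{-CK}$.

For general $p$, take $\lfloor p/2\rfloor$ independent pairs with independent uniform directions. Add an isolated node if $p$ is odd. Assumption 2 holds because $L\ge3(2d+1)$. The posterior factorizes over the pairs, so the Bayes error for the graph is
$$1-(1-\epsilon)^{\lfloor p/2\rfloor}\ge\tfrac12\min\{1,\;\epsilon\lfloor p/2\rfloor\}.\qquad∎$$

## Appendix E. Proof of Lemma 3

We record two facts about a table $q$ on at most $2d+1$ variables. First, generating the variables in causal order shows that every cell is at least $\kappa^{2d+1}$. Second, $q$ is affine in each $\theta^k$ separately, and different mechanisms have zero covariation. Itô's formula therefore has no second-order term:
$$dq_t=\sum_{k,u}\frac{\partial q}{\partial\theta^k(u)}\,d\theta^k_t(u).\tag{4}$$
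By Assumption 2, $|d[q]_t/dt|\le C$. Hence $|\Gamma_t|\le C$.

(i) Here $P_t(X_k=1\mid s)=\theta_t^k(s)$. In $P_t(w\mid s,z)$, the factor belonging to node $k$ is common to all terms of the numerator and denominator, and it cancels. The two processes in (1) thus depend on different mechanisms, and their covariation is zero.

(ii) The set $S\cup W$ consists of non-descendants of $k$ and contains $\mathrm{pa}(k)$. So $m$ does not involve $\theta^k$, and the entries of $f$ are distinct coordinates of $\theta^k$. In particular, $\Sigma$ is a principal submatrix of $\sigma^k\sigma^{k\top}$.

Let $\pi=P(X_k=1\mid s)=m\cdot f$. Bayes' rule gives
$$\operatorname{logit}f(w)-\operatorname{logit}\pi=\log P(w\mid s,1)-\log P(w\mid s,0).$$
Take the covariation of both sides with $\pi$. Since $f$ and $m$ have zero covariation,
$$\frac{(\Sigma m)(w)}{v(w)}-\frac{d[\pi]/dt}{\pi(1-\pi)}=\sum_{z=0}^1\frac{(2z-1)\,\Gamma(s,w,z)}{q(s)^2\,q(s,z)\,q(s,w,z)}.$$
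Multiplying by $v(w)$ gives (3). The bounds on $\lambda$ and $H$ follow from the two facts above. ∎

## Appendix F. Proof of Theorem 4

Generate the samples from independent auxiliary uniform variables. Let $\mathcal G_t$ contain all the $\mathcal F^k_t$ and the auxiliary variables used up to time $t$. Each $B^k$ remains a Brownian motion in this filtration.

Write $\mathbb E_t$ for expectation given $\mathcal G_t$, and $\|\cdot\|_{8|t}$ for the conditional $L^8$ norm, with similar notation for other exponents. Let $|A|(I)$ be the total variation of a process $A$ on an interval $I$. The constants in Lemmas 7–9 do not depend on $a$.

### F.1 The effect of reflection

**Lemma 7.** *Decompose a table on at most $2d+1$ variables as $q=q_0+M+A$, with $M$ a martingale and $A$ of finite variation.*

*(a) For $I=[r,r+u]\subseteq[0,T]$, we have $\big\||A|(I)\big\|_{8|r}+\|\operatorname{osc}_Iq\|_{8|r}\le C\sqrt u$.*

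*(b) Let $I$ be a segment starting at $r$, and let $I_j=[j\Delta,(j+2)\Delta]$ range over its pairs of adjacent bins. Then $\mathbb E_r\sum_j\big\||A|(I_j)\big\|_{2|j\Delta}\le C\sqrt h$.*

*Proof.* By (4), $d|A|$ is at most $C\,dt$ plus a weighted sum of the measures $d|R^k(u)|$. The weights are deterministic, and by Assumption 2 their sum is at most $C$. It suffices to treat one term $R^-$, since $R^+$ is symmetric. Let $Y_t$ be the corresponding coordinate minus $\kappa$.

(a) Put $\varepsilon=\sqrt u/2$ and $\phi(x)=(\varepsilon-x)_+^3/(3\varepsilon^2)$. On $[0,1-2\kappa]$ we have $0\le\phi\le\varepsilon$, $|\phi'|\le1$ and $0\le\phi''\le2/\varepsilon$. Also $\phi'(0)=-1$ and $\phi'(1-2\kappa)=0$. Itô's formula gives
$$R^-(I)\le\varepsilon+Lu+Lu/\varepsilon+\Big|\int_I\phi'(Y)\,dM^Y\Big|,$$
where $M^Y$ is the martingale part of $Y$. The Burkholder–Davis–Gundy inequality now gives the variation bound. It then gives the oscillation bound for both $Y$ and $q$.

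(b) Put $\gamma(x)=(1+x^2/\Delta)^{-1}$. The process $R^-$ grows on $I_j$ only if $Y$ reaches zero there. By (a) and Markov's inequality, this has conditional probability at most $C\gamma(Y_{j\Delta})^4$. Hölder's inequality yields
$$\|R^-(I_j)\|_{2|j\Delta}\le C\sqrt\Delta\,\gamma(Y_{j\Delta}).\tag{5}$$

Apply Itô's formula to a function $\Psi$ with $\Psi''=\gamma$ and $\Psi'(0)=0$. Since $|\Psi'|\le2\sqrt\Delta$ and $d[Y]_t\ge\kappa\,dt$, part (a) gives
$$\mathbb E_r\int_I\gamma(Y_t)\,dt\le C\sqrt{h\Delta}.$$
We also have $\gamma(x')\ge\frac12\gamma(x)\gamma(x'-x)$. With (a) and Jensen's inequality, this implies $\mathbb E_{j\Delta}\gamma(Y_t)\ge c\gamma(Y_{j\Delta})$ for $t$ in bin $j$. Hence $\Delta\,\mathbb E_r\sum_j\gamma(Y_{j\Delta})\le C\sqrt{h\Delta}$. Combine this with (5). ∎

### F.2 Estimating the covariation

**Lemma 8.** *Let $J\ge4$, and let $I$ be a segment starting at $r$. There is a deterministic weight $\omega:I\to[0,1]$ with $\int_I\omega\ge h/4$ such that, for every $(k,S,W)$,*
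$$\mathbb E_r\Big|U_I-\int_I\omega_t\Gamma_t\,dt\Big|\le C_0\sqrt{h\Delta}\le C_0h^{3/2}/a.$$

*Proof.* Let $\bar q_j$ be the average of $q_t$ over the domains in bin $j$. Let $F_j(t)$ be the fraction of those domains that lie before $t$. Then
$$\bar q_{j+1}-\bar q_j=\int\varphi_j\,dq,\qquad\varphi_j=F_j-F_{j+1}\in[0,1],$$
and $\varphi_j$ is supported on $I_j$. Set $\omega=\sum_j\varphi_j^2$. On each interior bin of $I$, two of the $\varphi_j$ sum to one and the rest vanish. So $\omega\in[1/2,1]$ there, and $\int_I\omega\ge h/4$.

Fix $(s,w,z)$, and write
$$\hat q_{j+1}-\hat q_j=\xi_j+\eta_j+e_j,\qquad \xi_j=\int\varphi_j\,dM,\qquad\eta_j=\int\varphi_j\,dA.$$
The term $e_j$ is sampling error. By Lemma 7(a) and $N\ge1/\Delta$, these three terms and $\hat q_j-q_{j\Delta}$ have $\|\cdot\|_{8|j\Delta}$-norm at most $C\sqrt\Delta$.

We make two replacements in $U_I$. Replacing the coefficient $\hat q_j$ by $q_{j\Delta}$ costs at most $CJ\Delta^{3/2}$ in conditional $L^1$. Dropping every $\eta_j$ costs at most
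$$C\sqrt\Delta\;\mathbb E_r\sum_j\|\eta_j\|_{2|j\Delta}\le C\sqrt{h\Delta},$$
by Cauchy–Schwarz and Lemma 7(b).

Let $\alpha_j,\beta_j$ be the coefficient vectors of $\alpha(q_{j\Delta};\cdot)$ and $\beta(q_{j\Delta};\cdot)$. Consider
$$V_j=\big(\alpha_j\cdot(\xi_j+e_j)\big)\big(\beta_j\cdot(\xi_j+e_j)\big)-\int\varphi_j^2\,\alpha_j^\top d[M]\,\beta_j.$$
Given the mechanisms and the earlier samples, $e_j$ is centered. The Itô isometry therefore gives $\mathbb E_{j\Delta}V_j=\mathbb E_{j\Delta}[(\alpha_j\cdot e_j)(\beta_j\cdot e_j)]$.

View $\alpha_j$ and $\beta_j$ as functions of one sample. The first depends only on $(X_S,X_k)$. Under $q_{j\Delta}$, the second has mean zero given $(X_S,X_k)$. Their covariance is thus zero under $q_{j\Delta}$, and $O(|q_t-q_{j\Delta}|)$ under $q_t$. It follows that
$$|\mathbb E_{j\Delta}V_j|\le C\sqrt\Delta/N\le C\Delta^{3/2}.$$

Moreover, $\|V_j\|_{2|j\Delta}\le C\Delta$, and $V_j$ is $\mathcal G_{(j+2)\Delta}$-measurable. The centered terms with even $j$ are martingale differences, and so are those with odd $j$. Hence
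$$\mathbb E_r\Big|\sum_jV_j\Big|\le C\big(\sqrt J\Delta+J\Delta^{3/2}\big).$$
Finally, replacing $q_{j\Delta}$ by $q_t$ in the integrals costs $CJ\Delta^{3/2}$ and turns their sum into $\int_I\omega\Gamma$. Since $J\Delta=h\le1$, all these errors are at most $C\sqrt{h\Delta}$. The second inequality of the lemma follows from $h\ge a\sqrt\Delta$. ∎

### F.3 A diffusion cannot follow a prescribed path

**Lemma 9.** *Let $\Pi=\Pi_0+M+A$ be a continuous real semimartingale on $[0,bh]$, where $b$ is an integer and $\Pi_0$ is deterministic. Suppose that $c\le d[M]_t/dt\le C$, and that $\||A|(I)\|_4\le C|I|^{1/2}$ for all intervals $I$. There are constants $b_0,c_1,c_2>0$ such that, for $b\ge b_0$ and all real numbers $x_0,\dots,x_{b-1}$,*
$$\mathbb P\Big(\max_{l<b}|\Pi_{lh}-x_l|\ge c_1\sqrt{bh}\Big)\ge c_2.$$

*Proof.* Let $Y_t=\Pi_t-\mathbb E\Pi_t$ and $Y_*=\sup_t|Y_t|$. Take expectations in $Y_{bh}^2=2\int Y\,dY+[M]_{bh}$. This gives
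$$c\,bh\le\|Y_*\|_2^2+C\sqrt{bh}\,\|Y_*\|_2,$$
so $\|Y_*\|_2\ge c\sqrt{bh}$. Also $\|Y_*\|_4\le C\sqrt{bh}$. By Hölder's inequality,
$$\mathbb EY_*\ge\|Y_*\|_2^3/\|Y_*\|_4^2\ge c\sqrt{bh}.$$
The largest oscillation of $Y$ over the $b$ intervals of length $h$ has $L^4$ norm at most $Cb^{1/4}\sqrt h$. For large $b$, therefore, $\mathbb E\max_l|Y_{lh}|\ge c\sqrt{bh}$.

Let $Z=\max_l|\Pi_{lh}-x_l|$. Since $|Y_{lh}|\le Z+\mathbb EZ$, we get $\mathbb EZ\ge c\sqrt{bh}$. The variable $Z$ differs from the constant $\max_l|\mathbb E\Pi_{lh}-x_l|$ by at most $Y_*$, so $\mathrm{Var}(Z)\le Cbh$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge c_2$. ∎

### F.4 Completing the proof

We choose a large integer $b$, then $\tau$, and then $a$. We may assume that $K$ exceeds any given constant, since otherwise the theorem holds after enlarging $C$. Then, for $a\ge4$, we have $\Delta\le1$, $J\ge4$ and
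$$Q\ge K/(3a)-1\ge b.$$

**Step 1: a missing parent is detected in each block with constant probability.** Let $(k,S,W)$ be as in Lemma 3(ii). Fix $s$ and a node $i\in W$, and let $\Pi_t=P_t(X_i=1\mid s)$. Consider a block of $b$ consecutive segments, starting at $r_0,\dots,r_{b-1}$.

On segment $l$, let a bar denote the average with weight $\omega$, and let $o_l$ be the oscillation of $q$. Average (3), freezing the functions of $q$ at time $r_l$. Since $\bar\Sigma_l\succeq\kappa I$, we obtain
$$m_{r_l}=\bar\lambda_l\,g_l+e_l,\qquad g_l=\bar\Sigma_l^{-1}v_{r_l},\qquad|e_l|_1\le C(|\bar\Gamma_l|+o_l).$$

Let $x_l$ be the ratio $\sum_{w:w_i=1}g_l(w)\big/\sum_wg_l(w)$, clipped to $[0,1]$. Set $x_l=0$ if the denominator vanishes. When $|e_l|_1\le1/2$, we have
$$\frac{g_l}{\sum_wg_l(w)}=\frac{m_{r_l}-e_l}{1-\sum_we_l(w)},$$
so $|\Pi_{r_l}-x_l|\le4|e_l|_1$. This inequality is trivial when $|e_l|_1>1/2$. Thus, in all cases,
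$$|\Pi_{r_l}-x_l|\le C(|\bar\Gamma_l|+o_l).\tag{6}$$

The numbers $x_l$ are $\mathcal F^k_T$-measurable, while $\Pi$ depends only on the other mechanisms. Hence $(x_l)_l$ and $\Pi$ are independent given $\mathcal G_{r_0}$. Under this conditioning, $\Pi$ satisfies the hypotheses of Lemma 9. Indeed, Proposition 1 gives the lower bound on its volatility. The upper bounds follow from Lemma 7(a) and Itô's formula, because $\Pi$ is a smooth function of a table with cells bounded below.

With conditional probability at least $c_2$, the left side of (6) is therefore at least $c_1\sqrt{bh}$ for some $l$. On the other hand, Lemma 7(a) gives $\|\max_lo_l\|_{4|r_0}\le Cb^{1/4}\sqrt h$. Fix $b$ large enough that these two facts imply
$$\mathbb P\big(\max_l|\bar\Gamma_l|\ge8\sqrt h\;\big|\;\mathcal G_{r_0}\big)\ge c_2/2.$$
On this event, some segment has $|\int\omega\Gamma|\ge2h^{3/2}$.

Set $c_3=c_2/4$ and $\tau=c_3/(5b)$. Choose $a\ge4$ with $C_0/a\le\tau/2$. By Lemma 8, the conditional probability that some segment of the block has estimation error above $h^{3/2}$ is at most $bC_0/a\le c_2/4$. So, with conditional probability at least $c_3$, some segment of the block contributes $1$ to the sum in (2).

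**Step 2: amplification.** There are $\lfloor Q/b\rfloor\ge Q/(2b)$ disjoint blocks. Whether a block contains such a segment is determined by the data up to its end. By the Azuma–Hoeffding inequality, at least a fraction $c_3/2$ of the blocks do, except with probability $e^{-cQ}$. The penalty is then at least $c_3/(4b)>\tau$. Hence a pair $(k,S)$ that consists of non-descendants and misses a parent passes with probability at most $e^{-cK}$.

Now let $S=\mathrm{pa}(k)$. By Lemmas 3(i) and 8, each term in (2) has conditional mean at most $C_0/a\le\tau/2$. The same inequality gives $\mathbb P(\mathrm{Pen}(k,S,W)>\tau)\le e^{-cK}$ for every $W$.

A union bound shows that, with probability at least $1-Cp^{d+1}e^{-cK}$, both of the following hold:

1. Every pair $(k,\mathrm{pa}(k))$ passes.
2. If $(k,S)$ passes and $S$ consists of non-descendants of $k$, then $S\supseteq\mathrm{pa}(k)$.

**Step 3: the algorithm is correct on this event.** Suppose inductively that $\mathcal A$ contains the parents of all its members. Some node outside $\mathcal A$ has all its parents in $\mathcal A$, so by property 1 a passing pair is available.

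Let $(k,S)$ be the chosen pair. All members of $\mathcal A$ are non-descendants of $k$, so property 2 gives $\mathrm{pa}(k)\subseteq S\subseteq\mathcal A$. The pair $(k,\mathrm{pa}(k))$ was therefore also available. Minimality of $|S|$ forces $S=\mathrm{pa}(k)$, and the induction continues. ∎

## Appendix G. Proofs of Corollaries 5 and 6

**Corollary 5.** By Theorem 4, $K\ge C\log(p/\delta)$ suffices. By Theorem 2, $\mathcal E^*\le\delta<1/2$ forces $K\ge C^{-1}\log(cp/\delta)$. For small $\delta$, this is at least a constant multiple of $\log(p/\delta)$. Now substitute the definition of $K$. ∎

**Corollary 6.** The event $\hat G\ne G$ contributes at most its probability. Off that event, $\hat y$ equals the estimator that uses the true parents, so it suffices to bound the error of that estimator.

Since $K\ge2$, we have $\Delta\le T$. Let $q$ be the table of $(X_{\mathrm{pa}(p)},y)$, and let $\hat q$ be its empirical version on $(T-\Delta,T]$. Lemma 7(a) and $N\ge1/\Delta$ give $\mathbb E|\hat q-q_T|^2\le C\Delta$. The cells of $q_T$ are bounded below, so every estimated conditional probability is within $C|\hat q-q_T|$ of its value at time $T$. Finally, the proof of Lemma 7(a) gives $\mathbb E|\theta^p_t-\theta^p_T|^2\le C(t-T)$. ∎
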